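# Packing the Bins as They Arrive: The Optimal Deterministic Ratio for Online Submodular Multiple Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodular multiple knapsack problem (SMKP) has a deterministic $(1-e^{-1}-\epsilon)$-approximation algorithm, which needs all the budgets in advance. We ask what can be achieved when the bins arrive one at a time and each must be packed before the next budget is revealed. Known results give the ratio $0.387$ in polynomial time and $1/2$ in unlimited time. We show that the threshold for deterministic polynomial-time algorithms is exactly
$$\rho^*=\frac{\sqrt{e-1}}{\sqrt e+\sqrt{e-1}}\approx 0.4429,$$
assuming $\mathrm P\ne\mathrm{NP}$. The algorithm is a local search for one knapsack that deliberately overvalues small elements. In contrast to the offline problem, randomization helps. The ratio $0.453$ is achievable, although $0.499$ is not unless $\mathrm{NP}=\mathrm{RP}$.

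## 1 Introduction

An instance of the *submodular multiple knapsack problem* (SMKP) consists of $n$ elements $N$ with positive costs $c(u)$, a monotone submodular function $f:2^N\to\mathbb R_+$, and $m$ bins with budgets $B_1,\dots,B_m$. We seek disjoint sets $S_1,\dots,S_m$ with $c(S_j)\le B_j$ that maximize $f(S_1\cup\dots\cup S_m)$. Fairstein et al. [6] gave a randomized $(1-e^{-1}-\epsilon)$-approximation, and Sun, Zhang and Zhang [15] obtained the same ratio deterministically. Nothing better than $1-e^{-1}$ is possible for one bin unless $\mathrm P=\mathrm{NP}$ [7].

When the budgets are equal, the algorithm of [15] essentially fills the bins one after another. For unequal budgets, its authors remark that a sequential procedure did not give them the optimal ratio. They instead sort and group all the bins, and visit every group many times. This raises the following question.

> How well can SMKP be solved if each bin must be packed, irrevocably, before the next budget is known?

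We call this problem *online SMKP*. The elements, costs and objective are known from the start, and only the bins arrive online. For example, a fixed library of files may have to be stored on devices that become available over time.

Two answers follow from earlier work. Giving each bin a feasible set of maximum marginal value is $1/2$-competitive [9], but finding that set is NP-hard. Using Sviridenko's $(1-e^{-1})$-approximation [16] instead gives $(e-1)/(2e-1)\approx0.387$, by the standard analysis of greedy with an approximate oracle [3, 10]. We know of no better polynomial-time bound. The truth lies strictly between these two values. Let
$$\kappa^*=\sqrt{\frac e{e-1}}\approx1.2578,\qquad \rho^*=\frac1{1+\kappa^*}\approx0.4429 .$$

**Theorem 1.** *For every fixed $\epsilon>0$, online SMKP has a deterministic polynomial-time $(\rho^*-\epsilon)$-competitive algorithm.*

**Theorem 2.** *Unless $\mathrm P=\mathrm{NP}$, for no $\epsilon>0$ does online SMKP have a deterministic polynomial-time $(\rho^*+\epsilon)$-competitive algorithm. This holds even if $f$ is an explicit weighted coverage function and the budgets arrive in non-increasing order.*

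Offline, [15] shows that determinism costs nothing. Online, it has a price.

**Theorem 3.** *Against an oblivious adversary:*

1. *For every fixed $\epsilon>0$, online SMKP has a randomized polynomial-time algorithm with ratio $\frac2{3+\sqrt2}-\epsilon$, where $\frac2{3+\sqrt2}>0.453$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm is $0.499$-competitive.*

### 1.1 Technique Overview

#### 1.1.1 The Single-Bin Case

Let $g$ be the marginal value function when a bin arrives. The online analysis needs one feasible set $S$ such that
$$g(X\mid S)\le\kappa\cdot g(S)\quad\text{for every feasible }X. \tag{1}$$
This gives the competitive ratio $1/(1+\kappa)$.

An example shows where $\kappa^*$ comes from. The bin can hold either one large element of value $b$, or many small elements. The best choice of small elements has value $1$, but an efficient algorithm finds only value $1-e^{-1}$. Taking the large element forces $\kappa\ge1/b$. Taking the small ones forces $\kappa\ge b/(1-e^{-1})$. For $b=\sqrt{1-e^{-1}}$, both bounds equal $\kappa^*$.

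So the most valuable set we can find is not always the right one. Value collected from small elements should count $\kappa^*$ times as much. Our algorithm is a local search on a potential with exactly this bias.

#### 1.1.2 The General Case

Theorem 1 follows by applying the single-bin algorithm at each arrival. For Theorem 2, the adversary repeats the example with one shared supply of small elements and with large elements of geometrically decreasing value.

If the algorithm ever takes a large element, the adversary sends many small bins that can duplicate this element and do almost nothing else. If it never does, it forfeits all the large elements. Every outcome has ratio at most $\rho^*+o(1)$.

### 1.2 Related Work

The closest single-bin result we know is due to Gupta, Roth, Schoenebeck and Talwar [11]. They compute a polynomial-size *list* of feasible sets such that, for each feasible $X$, some $S$ in the list has $g(S)\ge\frac12g(S\cup X)$. An online algorithm must commit to one set for all $X$. Our results show that this changes the best deterministic constant to $\rho^*$.

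For additive profits, bin-by-bin greedy achieves $1/2-\epsilon$ [5]. Bins arriving online have been studied in bin packing [17]. Work on online multiple knapsack [1] and on online submodular allocation with budgets [13] lets the items arrive instead.

Kapralov, Post and Vondrák [12] proved that $1/2$ is optimal for online submodular welfare. We follow them in combining Feige's theorem [7] with an online adversary, and Appendix A.2 reuses their random deactivation argument.

Enumerating a few valuable elements before running a density greedy algorithm comes from [14, 16]. Local search on an auxiliary potential was used for matroid constraints by Filmus and Ward [8]. Freezing an element's marginal value when it is inserted is a device from streaming algorithms [4]. For deterministic offline algorithms under matroid constraints, see [2].

### 1.3 Organization

Section 2 gives notation and two basic lemmas. Section 3 solves the single-bin problem (1). Section 4 proves Theorems 1 and 2, and Section 5 concludes. Theorem 3 is proved in the appendix.

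## 2 Preliminaries

All set functions are monotone, submodular and zero on the empty set, and are accessed by value queries. We write $g(X\mid S)=g(X\cup S)-g(S)$. An online algorithm is *$\rho$-competitive* if, on every sequence of budgets, its expected profit is at least $\rho$ times the offline optimum.

Consider one bin with budget $B$ and objective $g$. A set is *feasible* if its cost is at most $B$. Fix an integer $q\ge1$. A *head* is a feasible set of at most $q$ elements, possibly empty. Define
$$M=\max\{g(H):H\text{ is a head}\},\qquad \theta=M/q .$$

**Lemma 1.** *Every feasible $X$ contains a head $H$ such that $g(u\mid H)\le\theta$ for all $u\in X\setminus H$. In particular, $g(X)\le(q+n)\theta$.*

*Proof.* If $|X|\le q$, take $H=X$. Otherwise build $H$ by $q$ times adding an element of $X$ with maximum marginal value. For $u\in X\setminus H$, each of these $q$ gains is at least $g(u\mid H)$. Hence $g(u\mid H)\le g(H)/q\le\theta$. Finally, $g(X)\le g(H)+n\theta$. ∎

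We call such an $H$ a *head of $X$*.

### 2.1 The Greedy Algorithm

We use the greedy rule to assign weights to elements. It has no budget.

> **Algorithm 1: Greedy$(T,N')$**, for disjoint sets $T$ and $N'$.
>
> 1. Set $T_0=T$.
> 2. For $i=1,\dots,|N'|$, choose $u_i\in N'\setminus T_{i-1}$ maximizing $g(u\mid T_{i-1})/c(u)$. Set $w(u_i)=g(u_i\mid T_{i-1})$ and $T_i=T_{i-1}\cup\{u_i\}$.
> 3. Return $w$.

A *fractional selection* takes a fraction in $[0,1]$ of each element. Its cost and weight are defined linearly.

**Lemma 2.** *The weights returned by Algorithm 1 have the following properties.*

1. *For all $D\subseteq T$ and $A\subseteq N'$, we have $g(A\mid D)\ge w(A)$.*
2. *Let $Z\subseteq T\cup N'$ and $R>0$ satisfy $c(Z)\le R$. For every $s\ge0$, some fractional selection from $N'$ has cost at most $s$ and weight at least $(1-e^{-s/R})\,g(Z\mid T)$.*

*Proof.* For the first claim, add the elements of $A$ to $D$ in greedy order. By submodularity, each gains at least its weight.

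For the second claim, put $z=g(Z\mid T)$. Let $W(s)$ be the weight of the fractional prefix of $u_1,u_2,\dots$ of cost $\min\{s,c(N')\}$. While this prefix grows through $u_i$,
$$R\,W'(s)=R\,\frac{w(u_i)}{c(u_i)}\ge g(Z\mid T_{i-1})\ge z-\sum_{j<i}w(u_j)\ge z-W(s).$$
Once $N'$ is exhausted, $W(s)\ge z$, so $RW'\ge z-W$ still holds. Thus $e^{s/R}(z-W(s))$ is non-increasing, and it starts at $z$. ∎

## 3 The Single-Bin Case

Fix a rational number $\kappa\in[\kappa^*,2]$. The algorithm maintains a feasible set split into two parts, with a lower bound on what each part contributes.

**Definition 1.** A *state* $(E,b,Y,w)$ consists of a head $E$, a number $b\ge0$, a set $Y$ with $c(E)+c(Y)\le B$, and weights $w:Y\to[0,\theta]$, such that
$$g(A)\ge w(A)\quad\text{and}\quad g(E\cup A)\ge b+w(A)\qquad\text{for all }A\subseteq Y. \tag{2}$$
Its *potential* is $\Phi=b+\kappa\,w(Y)$.

The sets $E$ and $Y$ need not be disjoint. In each round, the algorithm tries every head $H$ and assigns weights to the elements that are small given $H$. It then considers both keeping its head and switching to $H$.

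> **Algorithm 2: Single-Bin$(g,B)$**
>
> 1. Compute $M$ and $\theta$. If $M=0$, return $\emptyset$. Otherwise let $E$ be a head of value $M$, and set $b=M$ and $Y=\emptyset$.
> 2. Let $S=E\cup Y$. For each head $H$, do the following.
>    - Let $N_H=\{u\notin S\cup H: g(u\mid S\cup H)\le\theta\}$. For this $H$, extend $w$ from $Y$ to $N_H$ using Greedy$(S\cup H,N_H)$.
>    - Sort $Y\cup N_H$ by non-increasing $w(u)/c(u)$.
>    - For each of the two pairs $(F,b_F)=(E,b)$ and $(F,b_F)=(H,g(H\mid S))$, let $Y_F$ be the longest prefix of cost at most $B-c(F)$. Form the *candidate* $(F,b_F,Y_F,w)$.
> 3. If some candidate has potential at least $\Phi+\theta$, make it the current state and go to step 2. Otherwise return $S$.

If $M=0$, every feasible set has value zero by Lemma 1. We therefore assume $M>0$.

**Lemma 3.** *Every candidate is a state, and Algorithm 2 makes at most $2(q+n)$ moves.*

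*Proof.* The initial tuple is a state. Each candidate respects the budget, and all its weights are at most $\theta$.

To check (2), let $A\subseteq Y\cup N_H$, and put $A_0=A\cap Y$ and $A_1=A\cap N_H$. By Lemma 2(1),
$$g(A)\ge g(A_0)+w(A_1)\ge w(A),\qquad g(F\cup A)\ge g(F\cup A_0)+w(A_1).$$
It remains to show $g(F\cup A_0)\ge b_F+w(A_0)$. For the first pair, this is (2). For the second, since $A_0\subseteq S$,
$$g(H\cup A_0)=g(A_0)+g(H\mid A_0)\ge w(A_0)+g(H\mid S).$$

By (2) and Lemma 1, every state has $\Phi\le\kappa\,g(E\cup Y)\le2(q+n)\theta$. Each move raises $\Phi$ by at least $\theta$. ∎

Now consider the final state $(E,b,Y,w)$, and let $S=E\cup Y$. Fix a feasible set $X$ and a head $H$ of $X$. Write
$$a=w(Y),\qquad r=B-c(E),\qquad R=B-c(H),$$
$$\beta=g(H\mid S),\qquad z=g(X\setminus H\mid S\cup H).$$
Then $g(X\mid S)=\beta+z$ and $g(S)\ge a+b$.

**Lemma 4.** *Suppose $R>0$, and let $(F,b_F,Y_F,w)$ be either candidate formed for $H$ in the last round. If $\lambda\in[0,1]$ and $s\ge0$ satisfy $\lambda r+s\le B-c(F)$, then*
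$$b_F+\kappa\lambda a+\kappa(1-e^{-s/R})\,z\le b+\kappa a+3\theta .$$

*Proof.* By Lemma 1 and submodularity, $X\setminus H\subseteq S\cup N_H$. Also $c(X\setminus H)\le R$. Take a $\lambda$ fraction of every element of $Y$, together with the fractional selection from $N_H$ given by Lemma 2(2). The total cost is at most $\lambda r+s$, and the total weight is at least $\lambda a+(1-e^{-s/R})z$.

An optimal fractional knapsack solution of capacity $B-c(F)$ consists of $Y_F$ and part of at most one more element. That element has weight at most $\theta$, so
$$w(Y_F)\ge\lambda a+(1-e^{-s/R})z-\theta .$$
The algorithm stopped, so $b_F+\kappa w(Y_F)<b+\kappa a+\theta$. The lemma follows because $1+\kappa\le3$. ∎

**Theorem 4.** *For fixed $q$, Algorithm 2 runs in polynomial time with $O(n^{q+3})$ queries. It returns a feasible set $S$ such that, for every feasible $X$,*
$$g(X\mid S)\le(\kappa+36/q)\,g(S).$$

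*Proof.* There are $O(n)$ rounds, $O(n^q)$ heads per round, and $O(n^2)$ queries per head. The potential starts at $M=q\theta$ and never decreases. Hence $q\theta\le\kappa(a+b)\le2g(S)$, and it suffices to prove
$$\beta+z\le\kappa(a+b)+18\theta. \tag{3}$$

We use two consequences of the concavity of $1-e^{-x}$:
$$1-e^{-x}\ge x/\kappa\quad(0\le x\le\tfrac13),\qquad 1-e^{-x}\ge x/\kappa^2\quad(0\le x\le1). \tag{4}$$
The first holds because $3(1-e^{-1/3})>0.85>1/\kappa^*$. The second holds because $1-e^{-1}=1/(\kappa^*)^2$.

**Case 1: $R=0$.** Then $X=H$ and $z=0$. The candidate that switches to $H$ has potential at least $\beta$. So $\beta<b+\kappa a+\theta$, which gives (3).

**Case 2: $0<R\le r$.** Apply Lemma 4 to the candidate that keeps $E$, with $s=R/3$ and $\lambda=1-s/r$. By (4), we get $z/3\le\kappa aR/(3r)+3\theta$, that is,
$$z\le\kappa aR/r+9\theta .$$
Next apply it to the candidate that switches to $H$, with $\lambda=R/r$ and $s=0$:
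$$\beta+\kappa aR/r\le b+\kappa a+3\theta .$$
Adding the two inequalities gives $\beta+z\le b+\kappa a+12\theta$, which implies (3).

**Case 3: $r<R$.** Let $\mu=r/R$. Apply Lemma 4 to the candidate that keeps $E$, with $\lambda=2/3$ and $s=r/3$. By (4), we get $\mu z/3\le\kappa a/3+3\theta$, that is,
$$\mu z\le\kappa a+9\theta .$$
Next apply it to the candidate that switches to $H$, with $\lambda=1$ and $s=R-r$. By (4), we get $\beta+(1-\mu)z/\kappa\le b+3\theta$. Multiplying by $\kappa\le2$,
$$\kappa\beta+(1-\mu)z\le\kappa b+6\theta .$$
Adding the two inequalities gives $\kappa\beta+z\le\kappa(a+b)+15\theta$, which implies (3). ∎

## 4 The General Case

### 4.1 The Final Algorithm

> **Algorithm 3: Online SMKP**
>
> 1. Set $T_0=\emptyset$.
> 2. When bin $j$ arrives, compute $S=$ Single-Bin$(f(\cdot\mid T_{j-1}),B_j)$. Pack $S_j=S\setminus T_{j-1}$ and set $T_j=T_{j-1}\cup S_j$.

*Proof of Theorem 1.* Assume $\epsilon\le1$. Choose a rational $\kappa\in[\kappa^*,\kappa^*+\epsilon/2]$ and let $q=\lceil72/\epsilon\rceil$. Let $O_1,\dots,O_m$ be an optimal packing. Theorem 4 with $X=O_j$ gives
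$$f(O_j\mid T_j)\le(\kappa^*+\epsilon)\bigl(f(T_j)-f(T_{j-1})\bigr).$$
By monotonicity and submodularity,
$$f\Bigl(\bigcup_jO_j\Bigr)\le f(T_m)+\sum_{j=1}^mf(O_j\mid T_j)\le(1+\kappa^*+\epsilon)f(T_m). \tag{5}$$
Finally, $1/(1+\kappa^*+\epsilon)\ge\rho^*-\epsilon$. ∎

The algorithm does not need to know $m$. The same proof works when each bin arrives with its own cost function.

### 4.2 A Matching Hardness Result

We use Feige's theorem [7] in the form stated in [12, Section 2]. For any fixed $c_0,\delta>0$, given a family $\mathcal A$ of subsets of a universe $U$ and an integer $k$, it is NP-hard to distinguish the following cases:

- Some $k$ sets cover $U$.
- For every $\ell\le c_0k$, any $\ell$ sets cover at most a $1-(1-1/k)^\ell+\delta$ fraction of $U$.

Instances with bounded $k$ can be solved by enumeration, so we may assume that $k$ is large. Taking $c_0$ large and adjusting $\delta$ gives the following version.

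**Lemma 5** ([7, 12]). *For every fixed $\delta>0$, it is NP-hard to distinguish these cases.*

- **Yes:** *some $k$ sets of $\mathcal A$ cover $U$.*
- **No:** *for every $\ell\ge0$, any $\ell$ sets of $\mathcal A$ cover at most a $1-e^{-\ell/k}+\delta$ fraction of $U$.*

*Proof of Theorem 2.* Suppose a deterministic polynomial-time algorithm is $(\rho^*+\epsilon)$-competitive. Fix a small constant $\delta>0$ and a constant $L$ with $e^{-L}\le\delta$. Take an instance from Lemma 5.

**The instance.** Give $U$ the uniform measure of total mass $1$. Add disjoint regions $\Omega_1,\dots,\Omega_L$ of masses
$$b_j=e^{-(j-1)}/\kappa^* .$$
Rounding these constants to rationals changes our estimates by arbitrarily little, so we ignore it. With $P_j=1-e^{-(j-1)}$, we have
$$b_1+\dots+b_{j-1}=\kappa^*P_j,\qquad P_j+\kappa^*b_j=1. \tag{6}$$

Let $B_j=k+\frac1{2j}$, $\gamma_j=\frac12+\frac1{4j}$ and $D=\lceil2k(L+1)/\delta\rceil$. The function $f$ measures the mass covered by the following elements.

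- Each $A\in\mathcal A$ gives a *small element* of cost $1$ that covers $A$.
- Each $j\le L$ gives a *large element* $y_j$ of cost $B_j$ that covers $\Omega_j$.
- Each $\Omega_j$ is cut into $D^j$ equal parts. Each part gives a *slice of level $j$*, of cost $\gamma_j$, that covers this part.

The instance has polynomial size, since $L$ is constant. Every cost exceeds $1/2$, which has three consequences.

- A bin of budget $B_j$ can hold $y_i$ only if $i\ge j$, and then it holds nothing else.
- A bin of budget $B_j$ holds at most $k$ small elements and at most $2k$ slices. So the slices in $L+1$ such bins are worth at most $\delta$ in total.
- A bin of budget $\gamma_i$ holds at most one element, which must be a slice of level at least $i$.

**The adversary.** Send bins of budgets $B_1,B_2,\dots,B_{L+1}$ in order. As soon as the algorithm packs a large element $y_i$, abandon this list, send $D^i$ bins of budget $\gamma_i$, and stop. The budgets are non-increasing.

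For each outcome we define a number $V\ge1$. In the Yes case, the optimum will be at least $V$. In the No case, the algorithm's profit will be at most $\rho^*V+3\delta$.

**Outcome 1: bin $j$ receives $y_i$, where $i\ge j$.** Let $V=\kappa^*P_j+1+b_i$.

In the Yes case, put $y_1,\dots,y_{j-1}$ in the first $j-1$ bins and cover $U$ with bin $j$. Cover $\Omega_i$ with the final $D^i$ bins. By (6), this packing has profit $V$.

In the No case, the algorithm has at most $(j-1)k$ small elements, which cover at most $P_j+\delta$. Outside $\Omega_i$, its final $D^i$ bins cover at most $D^i/D^{i+1}\le\delta$. Its profit is therefore at most $P_j+b_i+3\delta$. By (6) and $b_j\ge b_i$,
$$V=(1+\kappa^*)P_j+\kappa^*b_j+b_i\ge(1+\kappa^*)(P_j+b_i).$$
So the profit is at most $\rho^*V+3\delta$.

**Outcome 2: no large element is packed.** Let $V=1+\kappa^*(1-e^{-L})$.

In the Yes case, put $y_j$ in bin $j$ for each $j\le L$, and cover $U$ with bin $L+1$. This has profit $V$. In both cases, the algorithm's profit is at most $1+\delta\le\rho^*V+2\delta$.

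**The reduction.** We can simulate the adversary and the algorithm in polynomial time. The algorithm is deterministic, so its guarantee applies to the sequence produced. In the Yes case, its profit is at least $(\rho^*+\epsilon)V\ge\rho^*V+\epsilon$. For $\delta<\epsilon/3$, this distinguishes the two cases, so $\mathrm P=\mathrm{NP}$. ∎

Together with (5), Theorem 2 shows that the constant $\kappa^*$ in Theorem 4 is also optimal among deterministic polynomial-time algorithms, unless $\mathrm P=\mathrm{NP}$.

## 5 Conclusion

For deterministic polynomial-time algorithms, revealing the budgets one at a time lowers the threshold of SMKP from $1-e^{-1}$ to $\rho^*\approx0.4429$. We have not determined the randomized threshold. Theorem 3 places it between $0.453$ and $0.499$, so it is strictly above the deterministic threshold and strictly below the ratio of exact greedy. It would also be interesting to find the threshold when the bins arrive in random order.

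## References

[1] M. Bienkowski, M. Pacut, K. Piecuch. An optimal algorithm for online multiple knapsack. ICALP 2020.

[2] N. Buchbinder, M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. FOCS 2024.

[3] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[4] A. Chakrabarti, S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Math. Program.*, 2015.

[5] C. Chekuri, S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 2005.

[6] Y. Fairstein, A. Kulik, J. Naor, D. Raz, H. Shachnai. An almost optimal approximation algorithm for monotone submodular multiple knapsack. arXiv:2004.12224.

[7] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

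[8] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[9] M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Program. Study*, 1978.

[10] P. Goundan, A. Schulz. Revisiting the greedy approach to submodular set function maximization. Manuscript, 2007.

[11] A. Gupta, A. Roth, G. Schoenebeck, K. Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. WINE 2010. arXiv:1003.1517.

[12] M. Kapralov, I. Post, J. Vondrák. Online submodular welfare maximization: greedy is optimal. SODA 2013. arXiv:1204.1025.

[13] M. Klimm, M. Knaack. Submodular welfare maximization with budget constraints in the random-order model. arXiv:2606.22520.

[14] S. Khuller, A. Moss, J. Naor. The budgeted maximum coverage problem. *Inf. Process. Lett.*, 1999.

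[15] X. Sun, J. Zhang, Z. Zhang. Simple deterministic approximation for submodular multiple knapsack problem. arXiv:2003.11450.

[16] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.

[17] G. Zhang. A new version of on-line variable-sized bin packing. *Discrete Appl. Math.*, 1997.

## A Randomized Algorithms

### A.1 Beating the Deterministic Threshold

We prove Theorem 3(1). Use the notation of Section 2, assume $M>0$, and fix a rational $\kappa\in[(1+\sqrt2)/2,\,2]$. Note that $4\kappa(\kappa-1)\ge1$.

Order all of $N$ by repeatedly appending an element that maximizes the *truncated density* $\min\{g(u\mid T),\theta\}/c(u)$, where $T$ is the current prefix. The chosen densities are non-increasing. For each head $H$, let $Y_H$ be the longest prefix of cost at most $B-c(H)$, and set
$$S_H=H\cup Y_H,\qquad V_H=g(S_H),\qquad a_H=g(Y_H)\le V_H .$$

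**Lemma 6.** *If $H$ is a head of a feasible set $X$, then for every head $E$,*
$$g(X\mid S_E)\le V_H+(a_H-a_E)^++\theta .$$

*Proof.* We first show that $g(X\mid S_H)\le a_H+\theta$. This is trivial if $Y_H=N$. Otherwise, let $d$ be the truncated density of the element following $Y_H$. That element and $Y_H$ together cost more than $B-c(H)$, so $d\,(B-c(H))\le a_H+\theta$. Each $u\in X\setminus S_H$ satisfies
$$g(u\mid S_H)\le\min\{g(u\mid Y_H),\theta\}\le d\,c(u).$$
Summing over these elements proves the claim.

Now let $Y$ be the shorter of the prefixes $Y_E$ and $Y_H$. Then
$$g(X\mid S_E)\le g(X\mid Y)\le g(X\cup S_H)-g(Y)\le V_H+a_H+\theta-\min\{a_E,a_H\}.\qquad∎$$

**Lemma 7.** *There is a distribution $p$ on heads such that, for every head $H$,*
$$V_H+\mathbb E_{E\sim p}(a_H-a_E)^+\le\kappa\,\mathbb E_{E\sim p}V_E .$$

*Proof.* Suppose not. By the minimax theorem, there is a distribution $\nu$ on heads such that, writing $\bar V=\mathbb E_{H\sim\nu}V_H$,
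$$\kappa V_E<\bar V+\mathbb E_{H\sim\nu}(a_H-a_E)^+\quad\text{for every head }E.$$
Let $a_{\max}=\max_Ea_E$. Applying the inequality to a head attaining this maximum gives $\kappa a_{\max}<\bar V$. Averaging it over $E\sim\nu$, independently of $H$, gives
$$(\kappa-1)\bar V<\int_0^{a_{\max}}\Pr[a_E\le x]\Pr[a_H>x]\,dx\le\frac{a_{\max}}4<\frac{\bar V}{4\kappa}.$$
This contradicts $4\kappa(\kappa-1)\ge1$. ∎

There are polynomially many heads, so linear programming finds such a $p$. Return $S=S_E$ for $E\sim p$. Applying Lemma 7 to a head of value $M$ shows that $\theta\le2\,\mathbb E g(S)/q$. Hence, for every feasible $X$,
$$\mathbb E\,g(X\mid S)\le(\kappa+2/q)\,\mathbb E\,g(S).$$

Use this routine in Algorithm 3. The optimal packing does not depend on the algorithm's random choices, so (5) holds in expectation with $\kappa+2/q$ in place of $\kappa^*+\epsilon$. As $q$ grows and $\kappa$ approaches $(1+\sqrt2)/2$, the ratio tends to $2/(3+\sqrt2)$. ∎

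### A.2 Hardness below One Half

We prove Theorem 3(2). One bin first creates a constant loss. The construction of [12] then prevents the algorithm from covering much more than half of what remains.

**The instance.** Take an instance from Lemma 5 and a large constant $t$. Let $\Omega$ be the disjoint union of $\Omega_0$, a copy of $U$ of mass $1$, and regions $\Omega_1,\dots,\Omega_{13}$ of mass $4/5$ each. Its total mass is $11.4$. The universe is $\Omega\times Q$, where $Q=[t]\times U\times[0,1)$ has the uniform probability measure.

Number the pairs $(d,J)$ with $0\le d\le13$ and $\emptyset\ne J\subseteq[t]$ as *levels* $h=1,2,\dots$. Let $D=\lceil12k(t+2)/\delta\rceil$. There are three kinds of elements.

- Each $A\in\mathcal A$, viewed in $\Omega_0$, gives an element of cost $1$ covering $A\times Q$.
- Each $d\ge1$ gives an element of cost $k+\frac12$ covering $\Omega_d\times Q$.
- Level $h=(d,J)$ has an element of cost $\gamma_h=\frac12+\frac1{4h}$ covering $(\Omega\setminus\Omega_d)\times\{i\}\times A\times I$, for each $i\in J$, each $A\in\mathcal A$, and each of the $D^h$ equal subintervals $I$ of $[0,1)$.

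The number of levels is constant, so this is a weighted coverage function of polynomial size. A *batch* of level $h$ consists of $kD^h$ bins of budget $\gamma_h$.

**The adversary.** Send one bin of budget $k+\frac12$. Choose $d=0$ with probability $1/3$, and otherwise choose $d$ uniformly from $\{1,\dots,13\}$. Independently choose a uniform permutation $(i_1,\dots,i_t)$ of $[t]$. For $s=1,\dots,t$, send the batch of level $(d,\{i_s,\dots,i_t\})$.

**The Yes case.** The first bin can cover $\Omega_d\times Q$. Batch $s$ can cover all points over $\Omega\setminus\Omega_d$ with index $i_s$. So the optimum is $11.4$.

**The No case.** A bin in a batch holds at most one element, of its own or a later level. Discard all level elements that are not packed in a batch of their own level. An element of level $h$ is worth at most $12/D^h$, so this loses at most $12k(t+2)/D\le\delta$.

The first bin now covers $C\times Q$ for some $C\subseteq\Omega$, and the batches cover $(\Omega\setminus\Omega_d)\times Q'$ for some $Q'\subseteq Q$. Condition on $C$ and $d$.

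Let a packed element of level $h$ place *load* $1/(kD^h)$ on its index $i$. Each batch places total load at most $1$. When batch $s'\le s$ is packed, $i_s$ is uniform among the $t-s'+1$ indices available to that batch. Later batches place no load on $i_s$. So the expected load of $i_s$ is at most
$$\ell_s=\sum_{s'\le s}\frac1{t-s'+1},\qquad\text{and}\qquad e^{-\ell_s}\ge\prod_{s'\le s}\Bigl(1-\frac1{t-s'+1}\Bigr)=1-\frac st .$$
Apply Lemma 5 at each point of $[0,1)$, and then Jensen's inequality. The expected covered fraction of index $i_s$ is at most $s/t+\delta$. Hence $Q'$ has expected measure at most $\frac12+\frac1{2t}+\delta$.

Let $G$ be the mass of $C$, and let $G'$ be the expected mass of $\Omega_d\setminus C$ over the choice of $d$. Given $C$, the expected profit is at most
$$G+\tfrac12(11.4-G-G')+O(\delta+1/t)=5.7-\tfrac12(G'-G)+O(\delta+1/t).$$
There are two possibilities for $C$.

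- If $C$ is one of $\Omega_1,\dots,\Omega_{13}$, then $G'-G=\frac13+\frac23\cdot\frac{12}{13}\cdot\frac45-\frac45>0.025$.
- Otherwise $C\subseteq\Omega_0$ and $G\le1-e^{-1}+\delta$. Then $G'-G=\frac{13}{15}-\frac43G>0.0238-\frac43\delta$.

So the expected profit is at most $5.6881+O(\delta+1/t)$.

**The reduction.** In the Yes case, a $0.499$-competitive algorithm has expected profit at least $5.6886$. For small $\delta$ and large $t$, the two expectations differ by a constant. Profits are bounded, so repeated simulation distinguishes the cases with bounded error. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
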